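\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}

\title{Algebraic Condition Number and Walsh--Hadamard Speedup:\\
A Nearly Logarithmic Construction, and a Logarithmic Limit for Local Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fourier transform is now known to have linear circuits of size $o(n\log n)$. How much numerical stability must they give up? Ailon conjectured in 2016 that an in-place algorithm of algebraic condition number $\kappa$ beats the FFT by a factor of at most $O(\log\kappa)$. In 2026 he suggested that an orthogonal matrix containing the Walsh--Hadamard transform at a small angle $\alpha$ costs on the order of $n\log n/\log(1/\alpha)$ plane rotations, as long as this exceeds $n\sqrt{\log n}$.

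We nearly attain both rates. For every fixed $\delta>0$ and $2\le\kappa\le 2^{\sqrt{\log n}}$, the Walsh--Hadamard transform has an exact, nonuniform, in-place algorithm of algebraic condition number at most $\kappa$ with $O(n\log n/(\log\kappa)^{1-\delta})$ gates. The small-angle matrix obeys the same bound with $\kappa=2/\alpha$, using rotations only.

We also prove both conjectured lower bounds for \emph{local} algorithms. These are algorithms whose subroutines, on average, pay in gates for the Hamming distance over which they move data. The class contains the FFT, and it contains algorithms meeting our upper bound when $\log\kappa\le(\log n)^{1/7}$. In that range the best local speedup is therefore $(\log\kappa)^{1-o(1)}$. Without locality the conjectured lower bounds remain open.
\end{abstract}

\section{Introduction}

For $n=2^K$, the normalized Walsh--Hadamard transform is the symmetric orthogonal matrix
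\[
F_K(x,y)=2^{-K/2}(-1)^{x\cdot y},\qquad x,y\in\FF_2^K .
\]
Like the discrete Fourier transform (DFT), it is computed by the FFT \cite{CT} in place, with $O(n\log n)$ orthogonal operations on pairs of coordinates.

Morgenstern \cite{Mor} used the determinant to show that the unnormalized transform needs $\Omega(n\log n)$ gates with bounded constants. For the normalized transform, Ailon \cite{Ail13} used matrix entropy to prove this bound for orthogonal gates. He then allowed multiplication by constants, and showed that condition number $\kappa$ permits a speedup of at most $O(\kappa)$ \cite{Ail14}. In \cite{Ail16} he lifted algorithms to paraunitary polynomial matrices, and defined an \emph{algebraic} condition number from their degrees. He bounded the speedup by $O(\sqrt\kappa)$ in terms of this number, and proposed the following.

\begin{conjecture}[\cite{Ail16}]\label{conj:alg}
An algebraically $\kappa$-well conditioned algorithm for the Fourier transform, $\kappa\ge2$, has $\Omega(n\log n/\log\kappa)$ gates.
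\end{conjecture}

The lift leads to orthogonal matrices that contain a scaled-down copy of the transform. Ailon and Yehuda \cite{AY} isolated the simplest one,
\begin{equation}\label{eq:X}
X_\alpha=\begin{pmatrix}\cos\alpha\,\Id&\sin\alpha\,F'\\-\sin\alpha\,F'&\cos\alpha\,\Id\end{pmatrix},
\qquad 0<\alpha\le\pi/4,
\end{equation}
where $F'$ is the Walsh--Hadamard matrix of order $n/2$. They showed that it needs $\Omega(\alpha\, n\log n)$ rotations. This was recently improved to $\Omega(\sqrt\alpha\,n\log n)$ in \cite{Ail26}, whose foreword suggests the following answer.

\begin{conjecture}[\cite{Ail26}]\label{conj:angle}
The number of rotations needed to compute $X_\alpha$ in place is of order $n\log n/\log(1/\alpha)$, in the range where this exceeds $n\sqrt{\log n}$.
\end{conjecture}

The threshold comes from unrestricted linear circuits. OpenAI obtained a power saving in the logarithm \cite{OpeA}, and later the bounds $\Omega(n\sqrt{\log n})$ and $n(\log n)^{1/2+o(1)}$ \cite{OpeB}. Alman \cite{Alm} reached $O(n\sqrt{\log n})$, and Ye \cite{Ye} determined the tradeoff with depth. These theorems put no restriction on conditioning.

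\subsection{Our Contribution}

We approach the two conjectures from both sides. The exact statements are in Section~\ref{sec:results}.

\emph{Upper bounds.} For the Walsh--Hadamard transform and $\log\kappa\le\sqrt{\log n}$, algebraic condition number $\kappa$ buys a speedup of $(\log\kappa)^{1-o(1)}$. So the logarithm in Conjecture~\ref{conj:alg} cannot be replaced by a smaller power of itself. We likewise prove the upper half of Conjecture~\ref{conj:angle} in its whole range, up to an $o(1)$ in the exponent of $\log(1/\alpha)$. In particular, $X_\alpha$ has circuits of size $o(n\log n)$ whenever $\alpha\to0$, with every intermediate matrix orthogonal. We know of no earlier upper bound of either kind.

\emph{Lower bounds.} We define the \emph{traffic} of an algorithm, which charges each subroutine for the Hamming distance over which it moves data. We prove that the conjectured lower bounds hold for traffic, for both the DFT and the Walsh--Hadamard transform. They therefore hold for the gate count of \emph{local} algorithms, those whose traffic is at most a constant times their size. The proof adds a second indeterminate to the paraunitary lift, and replaces entropy by a potential that obeys the maximum principle in both variables.

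\subsection{Limitations and Earlier Techniques}

We do not prove Conjecture~\ref{conj:alg}, or the lower half of Conjecture~\ref{conj:angle}, for arbitrary algorithms. Our algorithms are nonuniform, use exact real arithmetic and have very large constants.

Several ingredients come from earlier work. The maximum principle in the first indeterminate is from \cite{Ail16}. Inserting a phase variable along the computation is from \cite{Ail26}, and our potential descends from Morgenstern's determinant.

On the algorithmic side, interpolating a parity on its typical weights is due to Alman and Williams \cite{AW}. Computing a sum of chirps with shared transforms and commutators appears in the recent circuits; see \cite[Section 15]{Ye}. The set system we use is that of Frankl and Wilson \cite{FW}. Representing such a system over two fields is Alon's idea \cite{Alon}, and a related two-field device underlies \cite{OpeA}. Composing scaled submatrices of orthogonal matrices is the block-encoding calculus of quantum algorithms \cite{GSLW}. The exponent $1/2$ for unrestricted circuits is not new here. What we add is control of the scale factor at every speedup, and an exact conversion to in-place rotations. Our construction uses none of the 2026 theorems.

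\section{Computational Model and Notation}

Throughout, $n\ge4$ is a power of two, $\log$ has base two, and $\|\cdot\|$ is the spectral norm. By a \emph{Fourier matrix} we mean the Walsh--Hadamard matrix of order $n$, or the real representation of the unitary DFT of order $n/2$.

We use the model of \cite{Ail16}. An algorithm is a sequence of gates acting in place on $\R^n$. A \emph{rotation gate} applies a $2\times2$ orthogonal matrix to two coordinates. A \emph{constant gate} multiplies one coordinate by a positive number. The product of the first $t$ gates is $M^{(t)}$.

Suppose all constants are integer powers of some $\Delta\in(0,1)$. Replacing each constant $\Delta^j$ by $z^j$ gives Laurent polynomial matrices $M^{(t)}_\Delta[z]$. They are unitary for $|z|=1$ and equal $M^{(t)}$ at $z=\Delta$. Let $\val$ and $\deg$ denote the least and greatest exponent of $z$. The algorithm is \emph{algebraically $\kappa$-well conditioned} if
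\[
\Delta^{\val M_\Delta^{(t)}-\deg M_\Delta^{(t)}}\le\kappa\qquad\text{for all }t.
\]
General constants are handled by rounding and taking limits (Appendix~\ref{app:limit}). We need one inequality from the proof of \cite[Lemma 8]{Ail16}:
\begin{equation}\label{eq:inverse}
\|(M^{(t)})^{-1}\|\le\Delta^{-d},\qquad d=\deg M^{(t)}_\Delta .
\end{equation}
It is the maximum principle for the polynomial $z^dM_\Delta^{(t)}[z]^{-1}=z^dM_\Delta^{(t)}[1/z]^T$.

\subsection{Traffic and Local Algorithms}

\begin{definition}\label{def:layout}
A \emph{$k$-bit layout} of an algorithm consists of the following.
\begin{itemize}
\item A partition of the gate sequence into consecutive \emph{stages} $1,\dots,\ell$, each a single constant gate or a run of rotation gates. Let $S_t$ be the product of the gates in stage $t$, and $I_t$ the set of coordinates they touch.
\item Labelings $\lambda_0,\dots,\lambda_\ell:[n]\to\{0,1\}^k$, where $\lambda_0$ takes every value equally often and $\lambda_t$ agrees with $\lambda_{t-1}$ outside $I_t$.
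\end{itemize}
The \emph{radius} $\rho_t$ of stage $t$ is the largest Hamming distance $\dist(\lambda_t(i),\lambda_{t-1}(j))$ over nonzero entries $(i,j)$ of $S_t$. The \emph{traffic} of the layout is $\sum_t|I_t|\rho_t$. An algorithm with $m$ gates is \emph{$C$-local} if it has a layout with $k\ge\frac14\log n$ and traffic at most $Cm$.
\end{definition}

Only the net matrix of a stage matters, so its individual gates may join distant labels. Permutations create no traffic, since labels can travel with the data. The FFT is $2$-local: label coordinates by their initial addresses and make each gate a stage.

\subsection{The Main Results}\label{sec:results}

\begin{theorem}\label{thm:angle}
Fix $0<\delta<1$. Let $0<\alpha\le\pi/4$ and $L=\min\{\log(2/\alpha),\sqrt{\log n}\}$. Then $X_\alpha$ is computed exactly and in place by
\[
O_\delta\!\left(\frac{n\log n}{L^{1-\delta}}\right)
\]
rotation gates. If $L\le(\log n)^{1/7}$, the algorithm can be taken to be $2$-local.
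\end{theorem}

The model of \cite{Ail26} allows only gates of determinant $1$, but this makes no difference. Sign changes can be pushed to the end of a circuit. As $\det X_\alpha=1$, an even number remain, and at most $n/2$ rotations by $\pi$ perform them.

\begin{theorem}\label{thm:alg}
Fix $0<\delta<1$. Let $\kappa\ge2$ and $L=\min\{\log\kappa,\sqrt{\log n}\}$. The Walsh--Hadamard transform of order $n$ has an algebraically $\kappa$-well conditioned algorithm with $O_\delta(n\log n/L^{1-\delta})$ gates, at most $3n$ of them constant gates. If $L\le(\log n)^{1/7}$, the algorithm can be taken to be $2$-local.
\end{theorem}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,k_0>0$ with the following property. Let $T$ be a Fourier matrix and $\eps=1$, or let $T=X_\alpha$ and $\eps=\sin\alpha$. For $k\ge k_0$, every $k$-bit layout of an algebraically $\kappa$-well conditioned algorithm for $T$ has traffic at least
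\[
c\,n\left(\frac{k}{\log(2\kappa/\eps)}+\sqrt k\right).
\]
\end{theorem}

An algorithm made of rotations has $\kappa=1$, so the three theorems combine as follows.

\begin{corollary}\label{cor:tight}
Fix $C\ge2$. The lower bounds in Conjectures~\ref{conj:alg} and~\ref{conj:angle} hold for $C$-local algorithms. If $L\to\infty$ and $L\le(\log n)^{1/7}$, the least size of a $C$-local algorithm for the problem of Theorem~\ref{thm:angle} or of Theorem~\ref{thm:alg} is $n\log n/L^{1-o(1)}$.
\end{corollary}

At the far end of the range no locality assumption is needed. Both problems require $\Omega(n\sqrt{\log n})$ gates by \cite{OpeB}; see \cite[equation (5)]{Ail26}. Hence both cost $n(\log n)^{1/2+o(1)}$ once $\kappa$ or $1/\alpha$ is at least $2^{\sqrt{\log n}}$.

\section{A Second Indeterminate}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. Fix a layout with traffic $\tau$, and write $d_{ij}=\dist(\lambda_\ell(i),\lambda_0(j))$.

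\subsection{The Potential}

Let $\chi$ be uniform in $\{\pm1\}^k$, and put $\varphi(u)=\sum_{b=1}^k\chi_b(-1)^{u_b}$ for a label $u$. Given $\beta>0$ and a complex $n\times n$ matrix $M$, define
\[
M^\chi_{ij}=e^{\beta(\varphi(\lambda_\ell(i))-\varphi(\lambda_0(j)))}M_{ij},
\qquad
\Psi(M)=\E_\chi\ln\det\bigl(\Id+(M^\chi)^*M^\chi\bigr).
\]
By the Cauchy--Binet formula,
\begin{equation}\label{eq:minors}
\Psi(M)=\E_\chi\ln\sum_{|I|=|J|}|\det M^\chi_{I,J}|^2,
\end{equation}
where the empty minor is $1$. So $\Psi(\theta M)$ is a nondecreasing function of $|\theta|$. The logarithm of a sum of squared moduli of polynomials is subharmonic. Hence $\Psi$ obeys the maximum principle along any polynomial family of matrices.

The difference $\varphi(\lambda_\ell(i))-\varphi(\lambda_0(j))$ is twice a sum of $d_{ij}$ independent signs. Therefore $\E|M_{ij}^\chi|^2=(\cosh4\beta)^{d_{ij}}|M_{ij}|^2$. Concavity of the logarithm, applied to the singular values and then to $\chi$, gives
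\begin{equation}\label{eq:frob}
\Psi(M)\le n\ln\Bigl(1+\frac1n\sum_{i,j}(\cosh4\beta)^{d_{ij}}|M_{ij}|^2\Bigr).
\end{equation}

\subsection{Small Traffic Gives Small Potential}

\begin{lemma}\label{lem:up}
$\Psi(T/\kappa)\le n\ln2+\tau\ln\cosh4\beta$.
\end{lemma}

\begin{proof}
We assume that the constants are powers of $\Delta$; the general case is in Appendix~\ref{app:limit}. Let $S_t[z]$ be the lift of stage $t$. Let $D_t[w]$ be diagonal, with $w^{\rho_t}$ on $I_t$ and $1$ elsewhere. Put
\[
M[w,z]=D_\ell[w]S_\ell[z]\cdots D_1[w]S_1[z].
\]
This matrix is unitary for $|w|=|z|=1$, and $M[1,\Delta]=T$. It has two further properties.
\begin{enumerate}
\item[(a)] Entry $(i,j)$ is divisible by $w^{d_{ij}}$. Indeed, each entry of $D_tS_t$ is divisible by $w$ to the power of the distance between its two labels, and the triangle inequality applies.
\item[(b)] Every minor has degree at most $\tau$ in $w$. Indeed, minors of $D_t$ have degree at most $|I_t|\rho_t$, and Cauchy--Binet applies.
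\end{enumerate}
We use the maximum principle three times. Fix $z$ with $|z|=1$.

First, by (a), the function $\sum_{i,j}|w^{-d_{ij}}M_{ij}[w,z]|^2$ is subharmonic in $w$. It equals $n$ on the unit circle, so it is at most $n$ inside. Let $r=(\cosh4\beta)^{-1/2}$. By (\ref{eq:frob}),
\[
\Psi(M[w,z])\le n\ln2\qquad\text{for }|w|=r.
\]

Second, by (b), each minor times $w^{-\tau}$ is a polynomial in $1/w$. By (\ref{eq:minors}), $\Psi(M[w,z])-2\tau\ln|w|$ is then a subharmonic function of $1/w$ on the disk of radius $1/r$. Its value at $w=1$ is at most its maximum on $|w|=r$, so
\begin{equation}\label{eq:circle}
\Psi(M[1,z])\le n\ln2+\tau\ln\cosh4\beta .
\end{equation}

Third, let $v$ and $d$ be the least and greatest exponents of $z$ in $M[1,z]$. The matrix $z^{-v}M[1,z]$ is a polynomial in $z$, and on the unit circle its potential obeys the bound in (\ref{eq:circle}). The same bound follows for $\Psi(\Delta^{-v}T)$. Finally, (\ref{eq:inverse}) gives
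\begin{equation}\label{eq:scale}
\Delta^{-v}\ge\Delta^{-d}/\kappa\ge\|T^{-1}\|/\kappa,
\end{equation}
and $\|T^{-1}\|=1$.
\end{proof}

\subsection{The Target Has Large Potential}

\begin{lemma}\label{lem:down}
There is an absolute $c_0>0$ such that, for $k\ge k_0$,
\[
\Psi(T/\kappa)\ge c_0n\bigl(4\beta\sqrt k-2\ln(\kappa/\eps)\bigr).
\]
\end{lemma}

\begin{proof}
The matrix $T$ has a submatrix $\eps G$ with $\|G\|\le1$, with all $G_{ij}^2\le2/n$, and with $\sum G_{ij}^2\ge n/2$. For a Fourier matrix take all of $T$, and for $X_\alpha$ take the upper right block.

Since $\lambda_0$ is balanced, Hoeffding's inequality shows that each $i$ has at most $ne^{-k/8}$ indices $j$ with $d_{ij}<k/4$. For large $k$, the pairs with $d_{ij}\ge k/4$ therefore contribute at least $n/4$ to $\sum G_{ij}^2$.

For such a pair, write $\varphi(\lambda_\ell(i))=Y+Z$ and $\varphi(\lambda_0(j))=Y-Z$. Here $Y$ is a sum of at most $k$ random signs, and $Z$ is an independent sum of at least $k/4$ random signs. By Chebyshev's inequality and the central limit theorem, the event $\{|Y|\le2\sqrt k,\ Z\ge3\sqrt k\}$ has probability at least a positive absolute constant.

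Let $G_\chi$ be the submatrix of $G$ on the rows with $\varphi(\lambda_\ell(i))\ge\sqrt k$ and the columns with $\varphi(\lambda_0(j))\le-\sqrt k$. We have shown that its Frobenius norm satisfies $\E\|G_\chi\|_F^2\ge c_0n$.

Put $\theta=\eps e^{2\beta\sqrt k}/\kappa$, and keep in (\ref{eq:minors}) only the minors on these rows and columns. Each one of order $j$ is, in absolute value, at least $\theta^j$ times the corresponding minor of $G_\chi$. Hence
\[
\Psi(T/\kappa)\ge\E\ln\det(\Id+\theta^2G_\chi^TG_\chi)
\ge\ln(1+\theta^2)\,\E\|G_\chi\|_F^2\ge2c_0n\ln\theta .
\]
The middle step uses $\ln(1+\theta^2x)\ge x\ln(1+\theta^2)$ for $x\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\beta$ so that $\beta\sqrt k=\ln(\kappa/\eps)+1/c_0$. The two lemmas give
\[
\tau\ln\cosh4\beta\ge2c_0n\beta\sqrt k .
\]
Since $\ln\cosh4\beta\le8\beta^2$, we get $\tau\ge c_0nk/(4\beta\sqrt k)$. Since $\ln\cosh4\beta\le4\beta$, we also get $\tau\ge c_0n\sqrt k/2$.
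\end{proof}

\section{Computing a Scaled-Down Copy Quickly}\label{sec:copy}

We turn to the upper bounds. In this section extra memory is allowed, and it need not be cleaned.

\begin{definition}
A \emph{realization} of a real matrix $A$ with \emph{size} $m$ and \emph{loss} $P\ge0$ is a product of $m$ rotation gates, on any number of coordinates, together with ordered lists of input and output coordinates on which its submatrix is $2^{-P}A$.
\end{definition}

\begin{claim}\label{clm:rules}
Realizations combine as follows.
\begin{enumerate}
\item[(i)] Under products, sizes add and losses add. Under direct sums with a common loss, sizes add.
\item[(ii)] With one more gate per output, a realization of $A$ with loss $P$ gives one of $tA$ with any loss $P'\ge0$ such that $|t|2^{-P'}\le2^{-P}$.
\item[(iii)] A sum of $j$ matrices of order $N$ needs $O(jN)$ gates beyond their realizations. Its loss is the largest of their losses plus $\log j$.
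\item[(iv)] A matrix of norm at most $2^P$, with at most $d$ rows and $d$ columns, has a realization of size $O(d^2)$ and loss $P$.
\end{enumerate}
\end{claim}

\begin{proof}
For a product, run the second circuit on the outputs of the first and on fresh coordinates. For a direct sum, use disjoint coordinates. For (ii), rotate each output with a fresh coordinate. For (iii), equalize the losses, and multiply the direct sum on its two sides by $j^{-1/2}(\Id,\dots,\Id)$ and its transpose; each takes $(j-1)N$ rotations. For (iv), a contraction is a block of an orthogonal matrix of order $2d$, which is a product of $O(d^2)$ rotation gates.
\end{proof}

Call a triple $(a,b,P)$ \emph{achievable} if, for every $K$, the matrix $F_K$ has a realization of size at most $(aK+b)2^K$ and loss at most $P$. The FFT shows that $(1,0,0)$ is achievable. The next lemma divides $a$ by about $\sqrt g$ and multiplies the loss by about $\sqrt g$.

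\begin{lemma}\label{lem:step}
For every sufficiently large power of two $g$ there is $\mu=\mu(g)\ge\sqrt g$, with $\mu=g^{1/2+o(1)}$, such that if $(a,b,P)$ is achievable then so is
\[
\bigl(\mu a/g,\ \ \mu(b+g^2),\ \ \mu(P+1)\bigr).
\]
\end{lemma}

The proof occupies the rest of the section. We reduce the transform to a product of $g$ commuting involutions. We compute signed \emph{sums} of these involutions with only $g^{o(1)}$ small transforms. The product is a low-degree polynomial in such a sum, except on a small subspace that we treat separately. We need the following form of the Frankl--Wilson construction, proved in Appendix~\ref{app:sets}.

\begin{lemma}\label{lem:sets}
There are $h=g^{o(1)}$, vectors $u_1,\dots,u_g\in\FF_2^h$, and vectors $c_i,d_i\in[-h,h]^h$ for $i\in[g]$, with the following properties. For each $i$, $\langle u_i,u_i\rangle=1$ in $\FF_2$ and $\langle c_i,d_i\rangle=1$ in $\R$. For $i\ne j$, either $\langle u_i,u_j\rangle=0$ or $\langle c_i,d_j\rangle=0$.
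\end{lemma}

\subsection{Splitting the Address}

Take $g$ large enough that $h\le g$, and put $q=\lfloor(K-3g-2\log g)/(2g+h)\rfloor$. If $q<1$ then $K=O(g)$, and the FFT meets the claimed bound. Otherwise split a $K$-bit address into
\begin{itemize}
\item \emph{data words} $x_1,y_1,\dots,x_g,y_g\in\FF_2^q$;
\item \emph{work words} $r_1,\dots,r_h\in\FF_2^q$;
\item three auxiliary strings of $g$ bits, a \emph{batch index} in $[g^2]$, and $O(g)$ spare bits.
\end{itemize}
An operator defined on part of the address acts as the identity on the rest. Let $F_{\rm d}$ and $F_{\rm w}$ be the transforms on the data words and on the work words. The \emph{cost} of a realization is its size divided by $2^K$. By hypothesis, $F_{\rm w}$ has cost at most $ahK/g+b$ and loss at most $P$.

Define the commuting involutions
\[
V_i=F_{\rm d}\,\diag\bigl((-1)^{x_i\cdot y_i}\bigr)\,F_{\rm d},\qquad V=V_1\cdots V_g .
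\]
On the data frequency $(\xi_1,\eta_1,\dots,\xi_g,\eta_g)$, the operator $V_i$ is the scalar $(-1)^{\xi_i\cdot\eta_i}$. Summing over frequencies gives
\[
V\bigl((x,y),(x',y')\bigr)=2^{-gq}(-1)^{(x+x')\cdot(y+y')} .
\]
Multiplying on both sides by $\diag((-1)^{x\cdot y})$ leaves $2^{-gq}(-1)^{x\cdot y'+x'\cdot y}$. Exchanging $x$ with $y$ then gives $F_{\rm d}$. So $F_K$ is obtained from $V$, one copy of $F_{\rm w}$, and lossless operations of cost $O(g)$, which include an FFT on the remaining bits.

\subsection{Signed Sums of the Involutions}

Call $\sum_{i=1}^ge_i\Pi_i$ \emph{elementary} if $e\in\R^g$ and the $\Pi_i$ are pairwise anticommuting symmetric signed permutation matrices. Note that $\Pi_i^2=\Id$.

\begin{claim}\label{clm:elem}
An elementary operator with $\|e\|=1$ is orthogonal, and is computed in place with $O(g)$ rotation gates per coordinate.
\end{claim}

\begin{proof}
The matrix $\Pi_i\Pi_{i+1}$ is an antisymmetric signed permutation matrix. So $\cos\theta\,\Id+\sin\theta\,\Pi_i\Pi_{i+1}$ is one layer of disjoint rotations. Conjugation by it rotates the plane spanned by $\Pi_i,\Pi_{i+1}$ through the angle $2\theta$, and fixes the other $\Pi_j$. Thus $g-1$ such conjugations take $\Pi_1$ to $\sum e_i\Pi_i$.
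\end{proof}

On a string $s$ of $g$ bits, let $\gamma_i$ flip bit $i$ with the sign $(-1)^{s_1+\dots+s_{i-1}}$. These are pairwise anticommuting symmetric signed permutations. Let $\gamma_i,\gamma_i',\gamma_i''$ be the copies on the three auxiliary strings. Copies on different strings commute.

Write $\{X,Y\}=XY+YX$. Suppose that the operators $X_i,Y_i$ commute with every $\gamma_j$, and that $X_i$ commutes with $Y_j$ whenever $i\ne j$ and $\langle u_i,u_j\rangle=0$. Then
\begin{equation}\label{eq:match}
\sum_{l=1}^h\Bigl\{\sum_ic_{il}\gamma_iX_i,\ \sum_jd_{jl}\gamma_jY_j\Bigr\}=\sum_i\{X_i,Y_i\}.
\end{equation}
Indeed, a pair $i\ne j$ contributes $\langle c_i,d_j\rangle\gamma_i\gamma_j(X_iY_j-Y_jX_i)$, which is zero by Lemma~\ref{lem:sets}. The same identity holds with $\gamma'$ in place of $\gamma$.

\begin{lemma}\label{lem:sum}
For $\sigma\in\{\pm1\}^g$ let $H_\sigma=\sum_i\sigma_i(\Id+V_i)/2$. Then $H_\sigma$ has a realization of cost $O(h^3(ahK/g+b+g))$ and loss $4P+O(\log g)$. The same holds if $\sigma$ depends on the batch index.
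\end{lemma}

\begin{proof}
Let $A_i^0$ be the permutation of addresses that adds $\sum_lu_{il}r_l$ to $x_i$. Let $B_i$ add the same word to $y_i$. Put $A_i=F_{\rm w}A_i^0F_{\rm w}$.

On a fixed data frequency, $A_i$ translates each $r_l$ by $u_{il}\xi_i$, while $B_j$ multiplies by $(-1)^{\eta_j\cdot\sum_lu_{jl}r_l}$. All these operators are involutions, the $A_i$ commute with each other, and so do the $B_j$. Moreover,
\[
A_iB_j=(-1)^{\langle u_i,u_j\rangle\,\xi_i\cdot\eta_j}B_jA_i .
\]
So $E_i=\{A_i,B_i\}$ satisfies $E_i^2=2(\Id+V_i)$, and $E_i$ commutes with $E_j$ when $\langle u_i,u_j\rangle=0$. We expand $H_\sigma$ in three steps.

\begin{enumerate}
\item Apply (\ref{eq:match}) with $X_i=\sigma_iE_i$ and $Y_i=E_i$. This writes $8H_\sigma$ as a sum of $h$ anticommutators of operators of the form $\sum_ie_i\gamma_iE_i$.
\item Apply (\ref{eq:match}) with $\gamma'$, $X_i=e_i\gamma_iA_i$ and $Y_i=B_i$. This writes each such operator as a sum of $h$ anticommutators of operators $\sum_ie_i'\gamma_i'\gamma_iA_i$ and $\sum_ie_i''\gamma_i'B_i$. The second of these is elementary.
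\item For the first, use
\[
2\sum_ie_i'\gamma_i'\gamma_iA_i=
\Bigl\{F_{\rm w}\Bigl(\sum_ie_i'\gamma_i''\gamma_i'\gamma_iA_i^0\Bigr)F_{\rm w},\ \sum_j\gamma_j''\Bigr\}.
\]
Both sums on the right are elementary.
\end{enumerate}

Thus $32H_\sigma$ is a sum of $32h^3$ products, each of six elementary operators and four copies of $F_{\rm w}$. All coefficients are at most $h^2$ in absolute value. Claims~\ref{clm:rules} and~\ref{clm:elem} give the stated bounds. No operator changes the batch index, so each of its values may use its own $\sigma$.
\end{proof}

\subsection{From the Sum to the Product}

For $v\in\{\pm1\}^g$, consider the joint eigenspace on which each $V_i$ equals $v_i$. There $H_\sigma$ is the integer $H_\sigma(v)=\sum_{i:v_i=1}\sigma_i$. Since $g$ is even, $(-1)^{H_\sigma(v)}=\prod_iv_i$. Put $R=\lceil\sqrt{2g\ln(2g)}\rceil$.

\begin{claim}\label{clm:hash}
For large $g$ there are sign vectors $\sigma^1,\dots,\sigma^{g^2}$ and a real $36g\times g^2$ matrix $J$, with $\|J\|\le g^2$, such that the following holds for every $v$. The submatrix of $J$ on the columns
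\[
\mathcal B_v=\{j:|H_{\sigma^j}(v)|>R\}
\]
has a left inverse $L_v$ of norm at most $1$.
\end{claim}

\begin{proof}
Choose the $\sigma^j$ independently and uniformly. By Hoeffding's inequality, $j\in\mathcal B_v$ with probability at most $1/g$. So $|\mathcal B_v|\ge6g$ has probability at most $\binom{g^2}{6g}g^{-6g}\le2^{-6g}$. Fix a choice with $|\mathcal B_v|<6g$ for all $2^g$ vectors $v$.

Let $J$ have independent standard Gaussian entries. The least singular value of a Gaussian $p\times p'$ matrix, $p\ge p'$, is below $\sqrt p-\sqrt{p'}-t$ with probability at most $e^{-t^2/2}$ \cite[Theorem II.13]{DS}. Take $t=2\sqrt g$. All the submatrices in question then have least singular value at least $1$, except with probability $2^ge^{-2g}$. By Markov's inequality, $\|J\|_F\le g^2$ except with probability $36/g$.
\end{proof}

Let $H$ apply $H_{\sigma^j}$ at batch index $j$, so that $V=(-1)^H$. Define
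\[
p(t)=(-1)^R\sum_{j=0}^{2R}(-2)^j\binom{t+R}{j},\qquad Q(t)=\prod_{j=-R}^{R}(t-j).
\]
By the binomial theorem, $p(t)=(-1)^t$ for integers $|t|\le R$. For integers $R<|t|\le g$, put $f(t)=((-1)^t-p(t))/Q(t)^2$. Since $|Q(t)|\ge1$ there, $|f(t)|\le g^{O(R)}$. Let
\[
Y_v=L_v^T\,\diag\bigl(f(H_{\sigma^j}(v))\bigr)_{j\in\mathcal B_v}\,L_v ,
\]
a matrix of order $36g$, equal to zero if $\mathcal B_v$ is empty.

Let $J$ act on the batch index, compressing it to $36g$ values. Let $Y$ be the operator that, at data address $(\xi,\eta)$, applies $Y_v$ to the compressed index, where $v_i=(-1)^{\xi_i\cdot\eta_i}$. We claim that
\begin{equation}\label{eq:exact}
V=p(H)+Q(H)\,J^T\,F_{\rm d}\,Y\,F_{\rm d}\,J\,Q(H).
\end{equation}
To check this, fix a data frequency with sign vector $v$. Then $Q(H)$ is diagonal in the batch index and vanishes outside $\mathcal B_v$. On the rows and columns in $\mathcal B_v$, the matrix $J^TY_vJ$ is diagonal with entries $f(H_{\sigma^j}(v))$. So the last term of (\ref{eq:exact}) equals $(-1)^H-p(H)$ on $\mathcal B_v$. Outside $\mathcal B_v$ both vanish.

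\begin{proof}[Proof of Lemma~\ref{lem:step}]
We realize (\ref{eq:exact}) by Claim~\ref{clm:rules}.

Evaluate $p(H)$ by the steps $Z\mapsto\Id-\frac2j(H+(R-j+1)\Id)Z$ for $j=2R,\dots,1$, starting from $Z=\Id$. Evaluate $Q(H)$ as a product. This makes $O(R)$ uses of Lemma~\ref{lem:sum}, each with extra cost $O(1)$ and extra loss $O(\log g)$.

By Claim~\ref{clm:rules}(iv), the operators $J$, $J^T$ and $Y$ have total cost $O(g^2)$ and total loss $O(R\log g)$. The two copies of $F_{\rm d}$ act on only $(36/g)2^K$ coordinates. Together they have cost at most $72(aK+b)/g$ and loss at most $2P$.

After adding the passage from $V$ to $F_K$, the cost is
\[
O\bigl(Rh^3(ahK/g+b+g)+g^2\bigr),
\]
and the loss is $O(R(P+\log g))$. Take $\mu$ to be a large constant times $Rh^4\log g$.
\end{proof}

For the local algorithms we record the shape of this circuit.

\begin{claim}\label{clm:traffic}
Apply the construction once, starting from the FFT, with $q\ge1$. The resulting circuit has $g^{O(1)}2^K$ coordinates, grouped into arrays indexed by the data address $(x,y)$. With the fixed label $x+y\in\FF_2^{gq}$, it can be cut into stages of total traffic $O(\mu K2^K/g)$.
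\end{claim}

\begin{proof}
Each use of Claim~\ref{clm:rules} creates fresh coordinates in whole arrays, and identifies outputs with inputs at the same data address. Altogether these uses create $g^{O(1)}$ coordinates per original coordinate.

Make each normalized elementary operator one stage. Each of its nonzero entries changes at most one data word, so its radius is at most $q$. The sizes of the sets touched by these stages add up to $O(Rh^32^K)$.

Make every other gate a stage by itself. The $O(q2^K)$ butterflies in the two copies of $F_{\rm d}$ have radius $1$. All remaining gates, including the swaps that exchange $x$ with $y$, join coordinates with equal labels. The traffic is $O(Rh^3q2^K)$, and $q\le K/g$.
\end{proof}

\section{Removing the Extra Memory and the Scale Factor}

\subsection{From a Scaled Copy to an Exact Small Rotation}

\begin{lemma}\label{lem:inplace}
Suppose $F_K$ has a realization $U$ of size $m$ and loss $P>0$. Let $N=2^K$ and $0<\alpha\le2^{-P}$. Then the matrix $X_\alpha$ of order $2N$ can be applied with $8m+O(N)$ rotation gates, using the coordinates of $U$ and $N$ more. All coordinates outside the two blocks of $X_\alpha$ are returned unchanged, whatever their contents.
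\end{lemma}

\begin{proof}
After at most $N$ swaps, the outputs of $U$ coincide with its inputs. Call them block 1, and call the $N$ new coordinates block 2. Let $e_1,e_2$ be the embeddings of $\R^N$ as these blocks. Put $\eps=2^{-P}$ and $\eps'=\sqrt{1-\eps^2}$. Since $e_1^TUe_1=\eps F_K$ and $U$ fixes block 2,
\[
Ue_1=\eps f_1+\eps'f_3,
\]
where $f_1=e_1F_K$, $f_2=e_2$ and $f_3$ are isometries with mutually orthogonal ranges.

Let a $3\times3$ orthogonal matrix $O$ act as $O\otimes\Id$ on the sum of these ranges, and as the identity on its complement. We must produce the rotation of the first two axes that takes $(0,1,0)$ to $(\sin\alpha,\cos\alpha,0)$.

Sign changes on the two blocks give $\diag(-1,1,1)$ and $\Sigma=\diag(1,-1,1)$. Rotate block 1 against block 2 by a common angle, and conjugate this by $U$. This gives any rotation in the plane spanned by $(\eps,0,\eps')$ and $(0,1,0)$. Conjugating once more by $\diag(-1,1,1)$ gives any rotation about the axis $\nu=(\eps',0,\eps)$.

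A rotation of the first kind takes $(0,1,0)$ to $(\eps\sin\theta,\cos\theta,\eps'\sin\theta)$, whose inner product with $\nu$ is $2\eps\eps'\sin\theta$. The vector $v=(\sin\frac\alpha2,\cos\frac\alpha2,0)$ has inner product $\eps'\sin\frac\alpha2$ with $\nu$. As $\alpha\le\eps$, some $\theta$ makes these equal. A rotation about $\nu$ then completes a matrix $O$ that takes $(0,1,0)$ to $v$.

The product of reflections $(O\Sigma O^{-1})\Sigma$ is the required rotation. It uses $U$ or $U^{-1}$ eight times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:angle}]
If $L$ is bounded in terms of $\delta$, conjugate one layer of rotations by an FFT on the first half of the coordinates. This is $2$-local and meets the bound. So assume that $L$, and hence $n$, is large.

Write $n/2=2^{j+K}$ with $j=\lceil C_1\log\log n\rceil$, for a large constant $C_1$. Conjugation by $F_j\otimes\Id$ on the first half turns $X_\alpha$ into a direct sum of $2^j$ small-angle matrices of order $2^{K+1}$. The conjugation takes $O(n\log\log n)$ gates, which is within the bound.

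Apply the summands one at a time by Lemma~\ref{lem:inplace}, borrowing the coordinates of the other summands as extra memory. The realizations chosen below use $(\log n)^{O(1)}2^K$ coordinates, so they fit. It suffices to realize $F_K$ with cost $O_\delta(\log n/L^{1-\delta})$ and loss at most $L/2$, because $L/2\le\log(1/\alpha)$. By Claim~\ref{clm:rules}(ii) the loss may be taken positive.

\emph{The whole range.} Fix $g$ so large that $\mu^{2-\delta}\le g$. Applying Lemma~\ref{lem:step} $t$ times to $(1,0,0)$ shows that
\[
\bigl(\mu^{-(1-\delta)t},\ \ 2g^2\mu^t,\ \ 2\mu^t\bigr)
\]
is achievable. Take the largest $t$ with $4\mu^t\le L$. The loss is at most $L/2$ and the cost is $O_\delta(K/L^{1-\delta}+L)$. The second term is absorbed, since $L^2\le\log n$.

\emph{The local range.} If $L\le(\log n)^{1/7}$, apply Lemma~\ref{lem:step} only once, with the largest $g$ such that $2\mu(g)\le L$. Then $g\le L^2$ and $g=L^{2-o(1)}$. The loss is at most $L/2$, and the cost is at most $K/L^{1-o(1)}+L^5$, which is within the bound.

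Label each of the $n$ coordinates by $x+y$, read from the last $K$ bits of its address. This labeling is balanced and has $gq\ge(K-O(g))/3\ge\frac14\log n$ bits. Place the arrays of Claim~\ref{clm:traffic} in memory so that data addresses match. Every gate outside the copies of $U^{\pm1}$ then joins equal labels, and $U^{-1}$ has the same traffic as $U$. The total traffic is $O(n\log n/L^{1-\delta})$. Appending identity gates, if necessary, makes the algorithm $2$-local within the same size bound.
\end{proof}

\subsection{From a Small Rotation to the Transform}

\begin{lemma}\label{lem:three}
Let $s=\sin\alpha\le1/2$, and suppose that $X_\alpha$ is computed by $m$ rotation gates. Then the Walsh--Hadamard transform of order $n$ has an algebraically $s^{-6}$-well conditioned algorithm with $3m+n/2$ rotation gates and $3n$ constant gates.
\end{lemma}

\begin{proof}
Since $F'^2=\Id$, the map
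\[
\begin{pmatrix}a_{11}&a_{12}\\a_{21}&a_{22}\end{pmatrix}\longmapsto
\begin{pmatrix}a_{11}\Id&a_{12}F'\\a_{21}F'&a_{22}\Id\end{pmatrix}
\]
respects products. With $c=\cos\alpha$, it takes $W=\left(\begin{smallmatrix}c&s\\-s&c\end{smallmatrix}\right)$ to $X_\alpha$. It takes $D(t)=\diag(t,1/t)$ to a layer of $n$ constant gates.

Choose $u\ge1$ with $u+1/u=1/s$, and $t>0$ with $st^2=c^2u-s^2/u$. Both $u$ and $t$ lie in $[1,1/s]$. Direct multiplication gives
\[
W^{-1}\begin{pmatrix}0&u\\-1/u&0\end{pmatrix}W^{-1}
=\begin{pmatrix}c&st^2\\-s/t^2&c\end{pmatrix}=D(t)\,W\,D(1/t),
\]
where the lower left entry follows because the determinant is $1$. Hence
\[
D(1/u)\,W\,D(t)\,W\,D(1/t)\,W=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
This computes $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)\otimes F'$. One layer of $n/2$ rotation gates turns it into $F_1\otimes F'$.

A path through any prefix of this algorithm meets at most three constants, each in $[s,1/s]$. So every monomial of the lift corresponds to a product in $[s^3,s^{-3}]$. This bounds the algebraic condition number by $s^{-6}$. The argument relies on no cancellation, so it survives the rounding and the limit in Appendix~\ref{app:limit}.
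\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
If $L$ is bounded in terms of $\delta$, use the FFT. Otherwise take $\sin\alpha=\kappa^{-1/6}$. Then $\log(2/\alpha)$ is $\Theta(\log\kappa)$ and is at most $\log\kappa$. Combine Theorem~\ref{thm:angle} with Lemma~\ref{lem:three}. In the local range, the three copies of $X_\alpha$ use the same fixed labeling, and the added gates create no traffic.
\end{proof}

\section{The Remaining Conjecture, and Future Work}

Lemma~\ref{lem:three} shows that Conjecture~\ref{conj:alg} implies the lower half of Conjecture~\ref{conj:angle}. Theorem~\ref{thm:lower} constrains any counterexample to either lower bound: in every layout with $\Omega(\log n)$ bits, its traffic must exceed its size by an unbounded factor.

We cannot rule such algorithms out. Nothing in the model prevents the gates from forming an expander, in which case no useful labeling need exist. We do not even know whether the iterated construction in Theorem~\ref{thm:angle} is local. Removing locality from Corollary~\ref{cor:tight} is the main open problem. Two others are:
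\begin{itemize}
\item Remove $\delta$ from Theorems~\ref{thm:angle} and~\ref{thm:alg}, as Alman \cite{Alm} did for unrestricted circuits.
\item Prove the upper bounds for the DFT.
\end{itemize}

\begin{thebibliography}{99}
\small
\bibitem{Ail13} N. Ailon. A lower bound for Fourier transform computation in a linear model over $2\times2$ unitary gates using matrix entropy. \emph{Chicago J. Theor. Comput. Sci.}, 2013.
\bibitem{Ail14} N. Ailon. An $\Omega((n\log n)/R)$ lower bound for Fourier transform computation in the $R$-well conditioned model. \emph{ACM Trans. Comput. Theory} 8(1), 2016.
\bibitem{Ail16} N. Ailon. Paraunitary matrices, entropy, algebraic condition number and Fourier computation. arXiv:1609.03278, 2016.
\bibitem{Ail26} N. Ailon. A lower bound for small Fourier components in orthogonal computation. arXiv:2612.26900, 2026.
\bibitem{AY} N. Ailon and G. Yehuda. The complexity of computing (almost) orthogonal matrices with $\eps$-copies of the Fourier transform. arXiv:1604.02557.
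\bibitem{Alm} J. Alman. Preprint on $O(N\sqrt{\log N})$ Fourier circuits, 2026, Theorems 1.1 and 1.2. Cited as reported in \cite{Ye}, where it is reference [Alm26b].
\bibitem{AW} J. Alman and R. Williams. Probabilistic rank and matrix rigidity. \emph{STOC}, 2017.
\bibitem{Alon} N. Alon. The Shannon capacity of a union. \emph{Combinatorica} 18, 1998.
\bibitem{CT} J. W. Cooley and J. W. Tukey. An algorithm for the machine calculation of complex Fourier series. \emph{Math. Comp.} 19, 1965.
\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.
\bibitem{FW} P. Frankl and R. M. Wilson. Intersection theorems with geometric consequences. \emph{Combinatorica} 1, 1981.
\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. \emph{STOC}, 2019.
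\bibitem{Mor} J. Morgenstern. Note on a lower bound on the linear complexity of the fast Fourier transform. \emph{J. ACM} 20(2), 1973.
\bibitem{OpeA} OpenAI. An explicit power saving for the exact discrete Fourier transform. Preprint, github.com/openai/math, September 2026.
\bibitem{OpeB} OpenAI. Preprint on the complexity of finite abelian Fourier transforms, November 2026, Theorem 1.1. Cited as reported in \cite{Ail26} (reference [8]) and \cite{Ye} (reference [Ope26c]).
\bibitem{Ye} L. Ye. Depth--size tradeoffs for the Walsh--Hadamard transform. arXiv:2612.27217, 2026.
\end{thebibliography}

\appendix

\section{Algorithms with Arbitrary Constants}\label{app:limit}

For an algorithm $\A$ and a sequence $\Delta_j\uparrow1$, let $\A_j$ replace each constant $c$ by $\Delta_j^{\lceil\log_{\Delta_j}c\rceil}$. Following \cite[Definition 16]{Ail16}, $\A$ is algebraically $\kappa$-well conditioned if, for some such sequence, each $\A_j$ is algebraically $\kappa_j$-well conditioned with $\kappa_j\to\kappa$.

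Rounding changes no rotation, and it keeps each constant gate diagonal. So a layout of $\A$ is also a layout of $\A_j$, with the same traffic. Let $T_j$ be the matrix computed by $\A_j$. The proof of Lemma~\ref{lem:up}, up to and including (\ref{eq:scale}), does not use orthogonality of the target. It gives
\[
\Psi\bigl(\|T_j^{-1}\|\,T_j/\kappa_j\bigr)\le n\ln2+\tau\ln\cosh4\beta .
\]
Now $T_j\to T$ and $\|T_j^{-1}\|\to1$, and $\Psi$ is continuous. This proves Lemma~\ref{lem:up} in general.

\section{Proof of Lemma~\ref{lem:sets}}\label{app:sets}

Let $p\ge2$ be the least power of two with $p^{p^2-1}\ge g$, and put $h=p^{3p}$. Then $\log h/\log g=O(1/p)$, so $h=g^{o(1)}$. Since $\binom{p^3}{p^2-1}\ge p^{p^2-1}$, we can choose distinct sets $Z_1,\dots,Z_g\subseteq[p^3]$ of size $p^2-1$.

Index the coordinates of $u_i$ by the $(p-1)$-subsets of $[p^3]$, and put a $1$ at each subset of $Z_i$. Then
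\[
\langle u_i,u_j\rangle=\binom{|Z_i\cap Z_j|}{p-1}\bmod2 .
\]
By Lucas's theorem, this is $1$ exactly when $|Z_i\cap Z_j|\equiv-1\pmod p$. In particular it is $1$ for $i=j$.

Writing $\mathbf 1_Z\in\R^{p^3}$ for an indicator vector, set
\[
c_i=(\mathbf 1_{Z_i},1)^{\otimes(p-1)},\qquad
d_j=\bigotimes_{t=1}^{p-1}\frac{(\mathbf 1_{Z_j},\,1-tp)}{p^2-tp}.
\]
Their entries have absolute value at most $p^{p-1}\le h$, and
\[
\langle c_i,d_j\rangle=\prod_{t=1}^{p-1}\frac{|Z_i\cap Z_j|+1-tp}{p^2-tp}.
\]
This is $1$ for $i=j$. If $i\ne j$ and $\langle u_i,u_j\rangle=1$, then $|Z_i\cap Z_j|=tp-1$ for some $1\le t\le p-1$, and the product vanishes. All the vectors have dimension at most $(p^3+1)^{p-1}\le h$, so we pad them with zeros. \qed

\end{document}
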